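\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\TLap}{\mathrm{TLap}}
\newcommand{\Ac}{\mathsf{A}}
\newcommand{\Capped}{\mathsf{CappedEM}}
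\newcommand{\Resample}{\mathsf{Resample}}
\newcommand{\Main}{\mathsf{PrivateMixture}}

\title{Differentially-Private Learning of Mixtures\\ with Logarithmic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture can be learned privately by running a non-private algorithm on many blocks of the data and aggregating the answers. The known reductions of this kind multiply the sample complexity by a polynomial in the dimension. We show that a factor of $O(\log(1/\delta)/\eps)$ is enough.

Suppose that a mixture of Gaussians in $\R^d$, with weights at least $w$, can be approximately clustered from $s$ samples. We learn its components to within total variation distance $\alpha$, with $(\eps,\delta)$-differential privacy, from
\[
O\Big(\frac{s\log(1/\delta)}{\eps}\Big)+\tilde O\Big(\frac{d^2}{w\alpha^2}+\frac{d^2}{w\alpha\eps}\Big)
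\]
samples. The second term is necessary even if the samples arrive with their true labels. The reduction runs in polynomial time and makes no further assumption on the means or covariances. For a fixed number of components, we obtain the same overhead for parameter estimation at any constant separation, however small. Both results follow from one theorem on mixtures of exponential families.
\end{abstract}

\section{Introduction}

Gaussian mixtures are the standard model of clustered data, and a large literature explains when they can be learned efficiently. When the samples describe people, we would like the same guarantees under differential privacy \cite{DMNS06}, without redesigning every algorithm.

Cohen, Kaplan, Mansour, Stemmer and Tsfadia \cite{CKMST21} proposed a reduction for such ``easy'' instances, in the sample-and-aggregate framework of \cite{NRS07}. They run a non-private clustering algorithm on disjoint blocks and privately merge the resulting $k$-tuples of centers. For $k$ Gaussians in $\R^d$, the best version of their reduction multiplies the non-private sample size by $\tilde O(k\sqrt d/\eps)$. It also needs bounded parameters, error-free labels, and means that are $\Omega(\sqrt{\log n})$ standard deviations apart, where $n$ is the sample size. Arbas, Ashtiani and Liaw \cite{AAL23} removed these assumptions, but with a larger polynomial overhead.

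\begin{question}
Suppose that a mixture is easy to learn without privacy. How many more samples does an efficient private algorithm need?
\end{question}

We show that the multiplicative overhead need not depend on the dimension, on the number of components, or on the target accuracy. The remaining cost is additive. Up to logarithmic factors, it equals the cost of privately learning the components from \emph{labeled} data.

Throughout, all mixing weights are at least $w$. To \emph{learn a mixture to accuracy $\alpha$} is to recover every component to within total variation distance $\alpha$ and every weight to within a factor $1\pm\alpha$ (see Definition~\ref{def:mixture}).

\begin{theorem}[informal, see Theorem~\ref{thm:cluster}]\label{thm:intro1}
Let $\Ac$ be an algorithm that clusters $s$ or more samples from a Gaussian mixture, erring on at most a $c/\log^4(e/w)$ fraction of each cluster, where $c$ is a universal constant. Using $O(\log(1/\delta))$ calls to $\Ac$ and polynomial additional time, the mixture can be learned to any accuracy $\alpha$ with $(\eps,\delta)$-differential privacy from
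\[
O\Big(\frac{s\log(1/\delta)}{\eps}\Big)+\tilde O\Big(\frac{d^2}{w\alpha^2}+\frac{d^2}{w\alpha\eps}\Big)
\]
samples. If the covariances are the identity, then $d^2$ is replaced by $d$.
\end{theorem}

The success of $\Ac$ is the only assumption on the components. They may be unbounded, ill-conditioned or concentric, and they may overlap by much more than $\alpha$. The next result covers mixtures that cannot be clustered at all.

\begin{theorem}[informal, see Theorem~\ref{thm:overlap}]\label{thm:intro2}
Fix $k$, $w$ and $\Delta>0$, and consider mixtures of $k$ Gaussians in $\R^d$ at pairwise total variation distance at least $\Delta$. There is a constant $\alpha_0>0$, independent of $d$, with the following property. Any algorithm that learns such a mixture to accuracy $\alpha_0$ from $s$ samples can be efficiently transformed into an $(\eps,\delta)$-private algorithm that learns it to any accuracy $\alpha$ from
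\[
O\Big(\frac{s\log(1/\delta)}{\eps}\Big)+\tilde O\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\eps}\Big)
\]
samples.
\end{theorem}

\subsection{Our Algorithm}

The polynomial overhead of sample-and-aggregate has a simple cause. Estimates computed from different blocks differ by their statistical error. Hiding a difference of this size in $D$ dimensions takes noise that is $\sqrt D$ times larger. One must therefore average many more blocks, as in \cite{CKMST21}, or make each block much more accurate, as in \cite{AAL23}.

We remove the differences before aggregating. Each block produces a rough estimate, which we call its \emph{anchor}. Starting from every anchor, we run the expectation-maximization (EM) algorithm on the \emph{same} sequence of fresh batches. Near the true mixture, one EM step brings any two fixed starting points closer together. Hence the runs merge. They still have a statistical error, but it is the same error, and their mutual distances are negligible. A logarithmic number of blocks now suffices to test privately for agreement, and very little noise hides which run is reported.

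The difficulty is that a point in a common batch affects all the runs, and on a worst-case database EM may amplify its effect exponentially. We cannot rely on contraction here, since we do not know how to certify it from so few samples. We use a weaker property that is easy to certify. Every run keeps the soft labels of each point within a factor $1\pm O(\tau)$ of the labels given by its anchor. If one empirical second-moment matrix has norm $1+O(\tau)$, then this capped step is $(1+O(\tau))$-Lipschitz, whatever the data. The reason is that the variance of a random variable is at most its second moment. Choosing $\tau$ smaller than one over the number of steps gives the optimal sensitivity, up to logarithms.

Different anchors impose different caps, which could prevent the runs from merging. However, each iterate is independent of the next batch. On genuine samples this implies that only labels of negligible probability are ever capped.

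\subsection{Applications}

The algorithm works for mixtures of any exponential family with uniformly sub-exponential sufficient statistics. Its cost depends on a condition number $\kappa$, which measures how much information is lost by hiding the labels. Theorem~\ref{thm:intro1} follows by showing that $\kappa\le2$ for every mixture that some algorithm can cluster. Theorem~\ref{thm:intro2} follows from a dimension-free bound on $\kappa$ for distinct Gaussians.

With the spectral algorithm of \cite{AM05}, we get a polynomial-time private learner for unbounded separated Gaussians whose sample complexity is optimal up to logarithms for all $k\le d$. With the algorithm of Moitra and Valiant \cite{MV10}, we get a polynomial-time private learner in the setting of Theorem~\ref{thm:intro2} that uses $\mathrm{poly}(d)\log(1/\delta)/\eps+\tilde O(d^2/\alpha^2+d^2/(\alpha\eps))$ samples. Section~\ref{sec:comparison} compares these bounds with earlier ones.

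\subsection{Other Related Work}

Kamath et al.\ \cite{KSSU19} and Chen et al.\ \cite{CCd+23} privatize particular algorithms for separated mixtures. Chen, Sridharan and Steurer \cite{CSS26} recently gave a polynomial-time pure-DP algorithm for list-decodable mean estimation, with a privacy cost that is linear in $d$ and proportional to $w^{-5}$. Private density estimation of arbitrary Gaussian mixtures is studied in \cite{AAL24,AMN24}, with algorithms that are not efficient, and \cite{AAB+26} treats general learnable classes. Black-box privatization of real-valued statistics is studied in \cite{SS25,BLMS26}.

Several of our ingredients are known. The link between the rate of EM and missing information is due to \cite{DLR77}. The local analysis of EM with a fresh batch per step follows \cite{BWY17}, and \cite{RV17,KC20} analyze local refinement for separated spherical Gaussians. Noisy EM appears in \cite{PFCW17}, and \cite{BKS22} obtain a rough initial estimate from \emph{public} data. The idea that an iterative process forgets its early inputs underlies privacy amplification by iteration \cite{FMTT18}, where convexity supplies the needed Lipschitz bound. Our agreement test is a form of propose-test-release \cite{DL09} and is modeled on \cite{CKMST21,TCKMS22,AL22,AAL23}. Releasing a stable estimate by sampling from it is due to \cite{AKT+23} for a single Gaussian. Our contribution is to make the non-private answers merge on common private data, through an iteration whose stability can be certified at nearly optimal sample size.

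\section{Preliminaries}

\subsection{Notation}

Logarithms are natural, and $\tilde O$ hides factors polylogarithmic in the parameters, including $1/\delta$ and the inverse failure probability $1/\beta$. We write $\ell=\log(e/w)$. Since $k\le1/w$, we have $\log(ek)\le\ell$. The letters $C,c$ denote positive constants whose values may change between occurrences. All such constants, with or without subscripts, depend only on the constant $K$ of Definition~\ref{def:tame}, so for Gaussians they are universal. Running times refer to exact real arithmetic and exact sampling.

\subsection{Indistinguishability and Differential Privacy}

Random variables $Y,Y'$ are \emph{$(\eps,\delta)$-indistinguishable} if $\Pr[Y\in S]\le e^\eps\Pr[Y'\in S]+\delta$ for all events $S$, and the same holds with $Y,Y'$ exchanged. Two databases are \emph{neighboring} if one is obtained from the other by replacing a point. An algorithm is \emph{$(\eps,\delta)$-differentially private} (DP) if its outputs on neighboring databases are $(\eps,\delta)$-indistinguishable.

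We use post-processing and basic adaptive composition freely. In composition, it is enough to check each step on the histories that can occur on at least one of the two databases. We may also fix any randomness that is independent of the data.

\begin{fact}[Truncated Laplace noise \cite{GDGK20}]\label{fact:tlap}
For $S>0$ and $\eps,\delta\in(0,1]$ there is an efficiently samplable distribution $\TLap(S,\eps,\delta)$, supported on numbers of magnitude at most $(S/\eps)\log(2/\delta)$, such that adding it to two numbers at distance at most $S$ makes them $(\eps,\delta)$-indistinguishable.
\end{fact}

\begin{fact}[Sub-sampling \cite{BBG18}]\label{fact:sub}
Let $\eps\le1$. Running a $(1,\delta)$-DP algorithm on $m$ points drawn without replacement from a database of size at least $2m/\eps$ is $(\eps,\delta)$-DP.
\end{fact}

\subsection{Concentration Bounds}

The first fact is Rosenthal's inequality in Hilbert space \cite{Pin94} for the $L$-th moment, followed by Markov's inequality.

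\begin{fact}\label{fact:ros}
Let $\bar Y$ be the average of $N$ independent copies of a random vector $Y$ in a Euclidean space, and let $L\ge\max\{2,\log N\}$. With probability at least $1-e^{-L}$,
\[
\norm{\bar Y-\E Y}\le C\Big(\sqrt{\tfrac LN\,\E\norm Y^2}+\tfrac LN\big(\E\norm Y^L\big)^{1/L}\Big).
\]
\end{fact}

\begin{fact}[Matrix Chernoff \cite{Tro12}]\label{fact:chernoff}
Let $\bar Y$ be the average of $N$ independent copies of a positive semidefinite $m\times m$ matrix $Y$ with $\norm Y\le B$ and $\norm{\E Y}\le1+\tau/4$, where $\tau\in(0,1]$. Then $\Pr[\norm{\bar Y}>1+\tau]\le m\,e^{-c\tau^2N/B}$.
\end{fact}

\section{Well-Conditioned Mixtures}

It is convenient to describe a weighted component by the logarithm of its density. Let $\nu$ be a $\sigma$-finite measure on a domain $\cX$. Let $\cV$ be a $D$-dimensional space of functions on $\cX$ that contains the constants, and in which only $0$ vanishes $\nu$-almost everywhere. Put $Z(\vartheta)=\int e^\vartheta d\nu$ and $\Theta=\{\vartheta\in\cV:Z(\vartheta)<\infty\}$. For $\vartheta\in\Theta$, let $P_\vartheta$ be the distribution with density $e^\vartheta/Z(\vartheta)$, and let $\E_\vartheta$, $\ip{\cdot,\cdot}_\vartheta$ and $\norm\cdot_\vartheta$ be its expectation, $L^2$ inner product and $L^2$ norm.

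\begin{definition}[Tame family]\label{def:tame}
The family $(\nu,\cV)$ is \emph{$K$-tame} if $\E_\vartheta\, e^{|f|/K}\le2$ for every $\vartheta\in\Theta$ and every $f\in\cV$ with $\norm f_\vartheta\le1$.
\end{definition}

The non-degenerate Gaussians on $\R^d$ are obtained from Lebesgue measure and the polynomials of degree at most two, so $D=\Theta(d^2)$. They are tame with a universal $K$, because $\norm f_{L^q}\le(q-1)\norm f_{L^2}$ for $q\ge2$, for every such polynomial under every Gaussian. The same holds for identity-covariance, spherical and axis-aligned Gaussians, with $D=\Theta(d)$. From now on we fix a tame family.

For a linear functional $\mu$ on $\cV$, let $\Fit(\mu)$ be the $\vartheta\in\Theta$ such that $\int fe^\vartheta d\nu=\mu(f)$ for all $f\in\cV$, if there is one. It is unique, since $\int(\vartheta-\vartheta')(e^\vartheta-e^{\vartheta'})d\nu>0$ for $\vartheta\ne\vartheta'$. For Gaussians, $\Fit$ reads off a weight, a mean and a covariance from the moments of order at most two.

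\begin{definition}[Mixtures]\label{def:mixture}
A \emph{mixture} is a tuple $\theta\in\Theta^k$. Its \emph{weights} are the numbers $Z(\theta_i)$, and it is \emph{normalized} if they sum to $1$. Its \emph{soft labels} are $r_i^\theta(x)=e^{\theta_i(x)}/\sum_je^{\theta_j(x)}$. We say that $\theta$ is \emph{$\alpha$-close} to $\theta^*$ if, after reordering its components,
\[
\int|e^{\theta_i}-e^{\theta^*_i}|\,d\nu\le\alpha\, Z(\theta^*_i)\qquad\text{for all }i\in[k].
\]
We also use the Hellinger distance up to reordering,
\[
h(\theta,\theta')^2=\min_{\pi}\sum_{i=1}^k\int\big(e^{\theta_i/2}-e^{\theta'_{\pi(i)}/2}\big)^2d\nu ,
\]
which satisfies the triangle inequality.
\end{definition}

If $\theta$ is $\alpha$-close to a normalized $\theta^*$, then its weights are correct up to $1\pm\alpha$ and its components are correct up to total variation distance $\alpha$. Moreover, the clustering rule $x\mapsto\arg\max_i\theta_i(x)$ errs with probability at most $\alpha$ more than the best possible rule.

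The next lemma says that a tame family is nearly Euclidean at a constant scale. Its proof appears in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
There is $c_0>0$ such that the following hold for all $\vartheta\in\Theta$ and $v\in\cV$, with $\norm\cdot=\norm\cdot_\vartheta$.
\begin{enumerate}
\item If $\norm v\le c_0$, then $\vartheta+v\in\Theta$ and $\norm{e^v-1}\le C\norm v$. The ratios $Z(\vartheta+v)/Z(\vartheta)$ and $\norm f_{\vartheta+v}/\norm f$, for $0\neq f\in\cV$, are $1\pm C\norm v$ and lie in $[1/2,2]$.
\item Both $\E_\vartheta|e^v-1|$ and $\norm{e^{v/2}-1}$ are at least $c\min\{1,\norm v\}$. If $\norm v\le c_0$, both are at most $C\norm v$.
\item There is a smooth map $\Phi_\vartheta$ from $\{m\in\cV:\norm m\le c_0\}$ to $\cV$, with $\Phi_\vartheta(0)=0$ and $\norm{\Phi_\vartheta'(m)-I}\le C\norm m\le1/2$, such that
\[
\vartheta+\Phi_\vartheta(m)=\Fit\big(f\mapsto Z(\vartheta)\ip{1+m,f}_\vartheta\big).
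\]
\end{enumerate}
\end{lemma}

\begin{definition}[Coordinates at a mixture]
Given a normalized mixture $\theta$, we write $w_i=Z(\theta_i)$ and $r_i=r_i^\theta$, and we abbreviate the subscript $\theta_i$ by $i$. For $x\in\cX$, let $\phi_i(x)\in\cV$ be defined by $\ip{\phi_i(x),f}_i=f(x)$ for all $f\in\cV$. For $v,m\in\cV^k$ we put
\[
\norm v_\infty=\max_i\norm{v_i}_i,\qquad \norm v_2^2=\sum_iw_i\norm{v_i}_i^2,\qquad\Phi(m)=(\Phi_i(m_i))_{i\in[k]}.
\]
\end{definition}

The \emph{EM step} on a batch $X$ of $N$ points is
\[
\EM_X(\theta)_i=\Fit\Big(f\mapsto\frac1N\sum_{x\in X}r_i^\theta(x)f(x)\Big).
\]
When it is defined, the result is normalized. Its derivative at the true mixture, for an infinite batch, is the missing information operator of \cite{DLR77}.

\begin{definition}[Condition number]\label{def:kappa}
In the coordinates at a normalized mixture $\theta^*$, define $M:\cV^k\to\cV^k$ by
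\[
\ip{(Mu)_i,f}_i=\E_i\Big[f\cdot\Big(u_i-\sum_jr_ju_j\Big)\Big]\qquad\text{for all }f\in\cV .
\]
We say that $\theta^*$ is \emph{$(w,\kappa)$-conditioned} if its weights are at least $w$ and $\sum_{q\ge0}\norm{M^q}_{\infty\to\infty}\le\kappa$.
\end{definition}

For such a mixture, the norm $\norm v_*=\sum_{q\ge0}\norm{M^qv}_\infty$ satisfies
\begin{equation}\label{eq:star}
\norm v_\infty\le\norm v_*\le\kappa\norm v_\infty\qquad\text{and}\qquad\norm{Mv}_*=\norm v_*-\norm v_\infty .
\end{equation}

\subsection{Additional Facts}

The following propositions use the coordinates at $\theta^*$ and are proved in Appendix~\ref{app:em}. The first shows that mixtures with small overlap are well conditioned. The second shows that EM on a fresh batch contracts any fixed pair of points.

\begin{proposition}\label{prop:overlap}
If $w_i\ge w$ and $\E_i[1-r_i]\le\eta$ for all $i$, then $\norm M_{\infty\to\infty}\le C\ell\sqrt\eta$.
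\end{proposition}

\begin{proposition}\label{prop:contract}
There are constants $c_1,C_1$ for which the following holds. Let $\theta^*$ be $(w,\kappa)$-conditioned, let $L\ge\max\{2,\ell,\log N\}$, and put
\[
a_0=\frac{c_1}{\kappa\ell^2},\qquad\xi(N)=C_1L^3\sqrt{\frac D{wN}},\qquad T_X(v)=\EM_X(\theta^*+v)-\theta^* .
\]
Assume that $\xi(N)\le a_0$. Fix $v,v'$ with $\norm v_\infty,\norm{v'}_\infty\le a_0$, and let $X$ consist of $N$ independent samples from $\theta^*$. With probability at least $1-4ke^{-L}$, both $T_X(v)$ and $T_X(v')$ are defined, and
\[
\norm{T_X(v)-T_X(v')}_*\le\Big(1-\frac1{2\kappa}\Big)\norm{v-v'}_*,\qquad
\norm{T_X(v)}_*\le\Big(1-\frac1{2\kappa}\Big)\norm v_*+2\kappa\,\xi(N).
\]
\end{proposition}

\section{Our Algorithms}

Section~\ref{sec:capped} describes $\Capped$, which refines one anchor on the common data. Section~\ref{sec:resample} describes $\Resample$, which adds the final noise. Section~\ref{sec:main} combines them into $\Main$. All three use the following parameters, whose logarithmic factors we have not optimized.

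\begin{definition}[Parameters]\label{def:params}
Given $\kappa\ge1$ and $w,\alpha,\beta,\eps,\delta\in(0,1]$, let
\begin{gather*}
L=\Big\lceil C_L\log\frac{2D\kappa}{w\alpha\beta\eps\delta}\Big\rceil,\qquad t=\Big\lceil200\log\frac8{\beta\delta}\Big\rceil,\qquad R=\lceil\kappa L\rceil,\\
\tau=\frac1{\kappa L^2},\qquad\gamma=\frac1{\kappa L^4},\qquad B=\frac{DL^3}w,\\
N_0=\Big\lceil\frac{\kappa^6DL^{16}}w\Big\rceil,\qquad N=\Big\lceil N_0\Big(\frac1{\alpha^2}+\frac1{\alpha\eps}\Big)\Big\rceil,\qquad N_1=\Big\lceil\frac{DL^8}{w\alpha^2}\Big\rceil,\\
\sigma=\frac{L\sqrt B}N,\qquad\zeta=\frac{L^4\sigma}\eps .
\end{gather*}
\end{definition}

The constant $C_L$ is chosen last and is sufficiently large. Thus $L$ exceeds every other constant in the analysis, $t,\ell\le L$, and $N\le e^{L/10}$. Substitution gives
\begin{equation}\label{eq:params}
4\kappa^2\xi(N_0)\le\frac\gamma8,\qquad4\kappa^2\xi(N)\le\frac{\alpha\gamma}8,\qquad\gamma\le a_0,\qquad\frac{2BL^3}{N\eps}\le\tau,\qquad\frac1N\le\zeta\le\frac1{L^5\sqrt{N_1}} .
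\end{equation}

\subsection{Algorithm $\Capped$}\label{sec:capped}

\begin{algo}[$\Capped$]\leavevmode

\noindent\textbf{Input:} A normalized mixture $\theta^0$ (the anchor) with weights at least $w/2$, and batches $X_1,\dots,X_R\in\cX^N$. All coordinates below are at $\theta^0$.

\noindent\textbf{Operation:}
\begin{enumerate}
\item Discard every point $x$ with $\sum_ir_i(x)\norm{\phi_i(x)}_i^2/w_i>B$. Sums over $X_q$ below range over the remaining points.
\item For $q\in[R]$, let $Q_q(u)=\frac1N\sum_{x\in X_q}\sum_ir_i(x)u_i(x)^2$ and $\lambda_q=\max\{Q_q(u):\norm u_2\le1\}$.
\item Let $m^0=0$. For $q=1$ to $R$:
\begin{enumerate}
\item Let $z=\Phi(m^{q-1})$. For $x\in X_q$, let $y_i(x)$ be $z_i(x)$ clipped to $[-\tau,\tau]$, and let
\[
\tilde r_i(x)=\frac{r_i(x)e^{y_i(x)}}{\sum_jr_j(x)e^{y_j(x)}} .
\]
\item Let $\tilde m_i=\frac1{Nw_i}\sum_{x\in X_q}\tilde r_i(x)\phi_i(x)-1$.
\item Let $m_i^q$ be the projection of $\tilde m_i$ onto $\{m:\norm m_i\le\tau\}$, and let $\theta^q=\theta^0+\Phi(m^q)$.
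\end{enumerate}
\item Output $\theta^R$ and $\lambda=\max_q\lambda_q$.
\end{enumerate}
\end{algo}

If nothing is discarded, clipped or projected, then $\theta^q=\EM_{X_q}(\theta^{q-1})$ by Lemma~\ref{lem:local}. Call a mixture \emph{admissible} if its weights are at least $w/4$ and their sum lies in $[1/2,2]$. By the same lemma, $\theta^R$ is admissible on every input.

\subsubsection{Properties of $\Capped$}

The first claim makes no assumption on the data.

\begin{claim}[Stability]\label{claim:stable}
Let $(\theta,\lambda)$ and $(\theta',\lambda')$ be the outputs on the same anchor and on neighboring sequences of batches. Then $|\lambda-\lambda'|\le B/N$. If $\min\{\lambda,\lambda'\}\le1+3\tau$, then $h(\theta,\theta')\le\sigma$.
\end{claim}

\begin{proof}
We have $u_i(x)^2\le\norm{\phi_i(x)}_i^2\norm u_2^2/w_i$. So every remaining point contributes between $0$ and $B\norm u_2^2/N$ to $Q_q(u)$, which proves the first assertion.

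We next bound the Lipschitz constant of round $q$ on a fixed batch. Fix $x$, and view $\tilde r$ as a function of $y\in[-\tau,\tau]^k$. Its derivative in direction $\dot y$ is $\dot r_i=\tilde r_i(\dot y_i-\sum_j\tilde r_j\dot y_j)$. Since $\tilde r_i\le e^{2\tau}r_i$, and a variance is at most a second moment,
\[
\sum_i\frac{\dot r_i^2}{r_i}\le e^{2\tau}\sum_i\tilde r_i\dot y_i^2\le e^{4\tau}\sum_ir_i\dot y_i^2 .
\]
Clipping is $1$-Lipschitz in each coordinate. Hence two values $z,z'$ in Step~3(a) give labels with
\[
\sum_i\frac{(\tilde r_i(x)-\tilde r_i'(x))^2}{r_i(x)}\le e^{4\tau}\sum_ir_i(x)\big(z_i(x)-z_i'(x)\big)^2 .
\]
For every $u$ with $\norm u_2\le1$, Cauchy--Schwarz now yields
\begin{align*}
\sum_iw_i\ip{\tilde m_i-\tilde m_i',u_i}_i&=\frac1N\sum_{x\in X_q}\sum_i\big(\tilde r_i(x)-\tilde r'_i(x)\big)u_i(x)\\
&\le e^{2\tau}\sqrt{Q_q(z-z')\,Q_q(u)}\le e^{2\tau}\lambda_q\norm{z-z'}_2 .
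\end{align*}
The map $\Phi$ is $(1+C\tau)$-Lipschitz on the relevant balls, and the projections are $1$-Lipschitz. So if $\lambda_q\le1+3\tau$, the map $m^{q-1}\mapsto m^q$ is $(1+C\tau)$-Lipschitz in $\norm\cdot_2$.

The two executions agree until the batch in which they differ. A remaining point contributes to $\tilde m$ a vector of squared norm
\[
\frac1{N^2}\sum_i\frac{\tilde r_i(x)^2\norm{\phi_i(x)}_i^2}{w_i}\le\frac{e^{2\tau}B}{N^2}.
\]
After that round the two states are therefore within $C\sqrt B/N$. All later batches are common and have $\lambda_q\le1+3\tau$, so they expand this distance by at most $(1+C\tau)^R\le2$. Lemma~\ref{lem:local} gives $h(\theta,\theta')\le C\norm{\theta-\theta'}_2\le C\sqrt B/N\le\sigma$.
\end{proof}

The second claim says that on genuine samples a round is essentially an EM step, and so does not depend on the anchor. It is proved in Appendix~\ref{app:capped}.

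\begin{claim}[Correctness]\label{claim:correct}
Use the coordinates at a normalized $\theta^*$ with weights at least $w$. Fix an anchor $\theta^0=\theta^*+v^0$ and an iterate $\theta^{q-1}=\theta^*+v$ with $\norm{v^0}_\infty,\norm v_\infty\le\gamma$. Let $X_q$ consist of $N$ independent samples from $\theta^*$. With probability at least $1-e^{-L/2}$:
\begin{enumerate}
\item $\lambda_q\le1+\tau$, and
\item if $T_{X_q}(v)$ is defined and $\norm{T_{X_q}(v)}_\infty\le\gamma$, then $\norm{\theta^q-\theta^*-T_{X_q}(v)}_\infty\le e^{-L/2}$.
\end{enumerate}
\end{claim}

\subsection{Algorithm $\Resample$}\label{sec:resample}

\begin{algo}[$\Resample$]\leavevmode

\noindent\textbf{Input:} An admissible mixture $\theta$.

\noindent\textbf{Operation:}
\begin{enumerate}
\item Put the components of $\theta$ in a uniformly random order.
\item Draw $N_1$ independent pairs $(i,x)$ with density proportional to $e^{\theta_i(x)}$. Let $S_i$ be the points with label $i$.
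\item Output the components $\Fit\big(f\mapsto\frac1{N_1}\sum_{x\in S_i}f(x)\big)$ for $i\in[k]$, or $\perp$ if one is undefined.
\end{enumerate}
\end{algo}

\subsubsection{Properties of $\Resample$}

\begin{claim}[Masking]\label{claim:mask}
Let $\eps'\in(0,1]$, and let $\theta,\theta'$ be admissible with $h(\theta,\theta')\le\eps'/(L^2\sqrt{N_1})$. Then $\Resample(\theta)$ and $\Resample(\theta')$ are $(\eps',e^{-L})$-indistinguishable.
\end{claim}

\begin{proof}
Because of Step~1, we may order both mixtures so that the identity permutation attains $h=h(\theta,\theta')$, and compare the samples of Step~2. Let $v=\theta'-\theta$. By Lemma~\ref{lem:local}, $\sum_iZ(\theta_i)\min\{1,\norm{v_i}_{\theta_i}^2\}\le Ch^2$. Since $h\le\sqrt w/L^2$, every minimum is attained by its second term, and $\norm{v_i}_{\theta_i}\le Ch/\sqrt w$.

Let $V=v_i(x)$ for a pair drawn from $\theta$, and let $y_0=2L/\eps'$. Then $y_0\norm{v_i}_{\theta_i}\le C/L$ for all $i$. Tameness and the inequality $e^a\le1+a+a^2e^{|a|}$ give
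\[
\log\E e^{yV}\le y\,\E V+Cy^2h^2\qquad\text{for }|y|\le y_0 .
\]
The log-likelihood ratio of one pair is $Y=-V+\log\E e^V$. Applying the bound at $y=-y_0$ and at $y=1$ shows that $\log\E e^{y_0Y}\le Cy_0^2h^2$. Hence the log-likelihood ratio of all $N_1$ pairs exceeds $\eps'$ with probability at most $\exp(-2L+CN_1y_0^2h^2)\le e^{-L}$. The same holds with $\theta,\theta'$ exchanged, and Step~3 is post-processing.
\end{proof}

\begin{claim}[Accuracy]\label{claim:resample}
Let $\bar\theta$ be the normalization of an admissible $\theta$. With probability at least $1-ke^{-L}$, the output of $\Resample(\theta)$ is, up to order, $\bar\theta+v$ with $\norm v_\infty\le C\alpha/L$ in the coordinates at $\bar\theta$.
\end{claim}

\begin{proof}
Fix $i$. For a pair $(j,x)$ let $Y=\mathbf 1[j=i]\,\phi_i(x)/w_i$, so that $\E Y$ is the constant function $1$. If $f_1,\dots,f_D$ is an orthonormal basis of $\cV$ under $P_i$, then $\norm{\phi_i(x)}_i^2=\sum_af_a(x)^2$. Tameness and Minkowski's inequality give
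\begin{equation}\label{eq:phi}
\big(\E_i\norm{\phi_i(x)}_i^q\big)^{1/q}\le Cq\sqrt D\qquad\text{for all }q\ge2 .
\end{equation}
Thus $\E\norm Y_i^2\le CD/w$ and $(\E\norm Y_i^L)^{1/L}\le CL\sqrt D/w$. By Fact~\ref{fact:ros}, the average of $Y$ is within $C\alpha/L$ of $1$ except with probability $e^{-L}$. Item~3 of Lemma~\ref{lem:local} and a union bound finish the proof.
\end{proof}

\subsection{Algorithm $\Main$}\label{sec:main}

\begin{algo}[$\Main$]\leavevmode

\noindent\textbf{Input:} Parameters $k,s,w,\kappa,\alpha,\beta,\eps,\delta$, and a database that is split by position into a \emph{pool} of $\lceil2t(s+RN_0)/\eps\rceil$ points and \emph{common batches} $X_1,\dots,X_R$ of $N$ points each.

\noindent\textbf{Oracle:} A non-private algorithm $\Ac$ that takes $s$ points.

\noindent\textbf{Operation:} Let $\eps_1=\eps/(2t^2)$ and $\delta_1=\delta/(2t^2)$.
\begin{enumerate}
\item Draw $t$ blocks of $s+RN_0$ points from the pool, without replacement.
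\item For each $j\in[t]$:
\begin{enumerate}
\item Run $\Ac$ on the first $s$ points of block $j$. Apply $R$ EM steps to its output, each on $N_0$ new points of the block. The result is the anchor of $j$. If some step is undefined, or the anchor has a weight below $w/2$, declare $j$ invalid and skip (b) and (c).
\item Let $(\hat\theta^j,\lambda^j)$ be the output of $\Capped$ on this anchor and $X_1,\dots,X_R$.
\item Declare $j$ valid if and only if $\lambda^j+\TLap(B/N,\eps_1,\delta_1)\le1+2\tau$.
\end{enumerate}
\item Form a graph $\cH$ on $[t]$, joining distinct valid $j,j'$ if $h(\hat\theta^j,\hat\theta^{j'})+\TLap(2\sigma,\eps_1,\delta_1)\le2\zeta$.
\item Let $e(\cH)$ be the number of edges. If $e(\cH)/t+\TLap(1,1/2,\delta/2)<0.3t$, output $\perp$.
\item Otherwise, output $\Resample(\hat\theta^j)$ for the first vertex $j$ of maximum degree.
\end{enumerate}
\end{algo}

\subsubsection{Properties of $\Main$}

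By Fact~\ref{fact:tlap} and \eqref{eq:params}, the noise in Steps 2(c), 3 and 4 is always bounded by $\tau$, $\zeta$ and $0.04t$, respectively. Consequently, in every execution:
\begin{enumerate}
\item[(P1)] every valid $j$ has $\lambda^j\le1+3\tau$;
\item[(P2)] adjacent vertices $j,j'$ have $h(\hat\theta^j,\hat\theta^{j'})\le3\zeta$;
\item[(P3)] if Step~5 is reached, then $e(\cH)\ge0.26t^2$, so the chosen vertex has degree at least $0.52t$.
\end{enumerate}

\begin{theorem}[Privacy of $\Main$]\label{thm:privacy}
For every oracle $\Ac$, algorithm $\Main$ is $(\eps,\delta)$-DP.
\end{theorem}

\begin{proof}
We distinguish two cases according to the position of the replaced point.

\emph{The point is in a common batch.} Fix the blocks and the coins of $\Ac$, and hence the anchors. By Claim~\ref{claim:stable}, each validity bit is $(\eps_1,\delta_1)$-indistinguishable between the two databases. Consider values of these bits that can occur on at least one of them. By (P1) and Claim~\ref{claim:stable}, for each valid $j$ the two values of $\hat\theta^j$ are at distance at most $\sigma$. Every distance in Step~3 thus changes by at most $2\sigma$, and each edge bit is $(\eps_1,\delta_1)$-indistinguishable. There are at most $t^2$ bits in all, so together they are $(\eps/2,\delta/2)$-indistinguishable.

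Step~4 and the choice of $j$ are post-processing of these bits. The chosen vertex is valid by (P3). By \eqref{eq:params} we have $\sigma\le\eps/(2L^2\sqrt{N_1})$, so Claim~\ref{claim:mask} shows that Step~5 is $(\eps/2,\delta/2)$-indistinguishable. Composition completes this case.

\emph{The point is in the pool.} By Fact~\ref{fact:sub}, it suffices to show that Steps 2--5 are $(1,\delta)$-DP with respect to a change in one block $j_0$. Fix the coins of $\Ac$ and the noise of Steps 2 and 3. The two graphs $\cH,\cH'$ differ only in edges at $j_0$, and $\hat\theta^j$ is unchanged for $j\ne j_0$. Hence $e(\cH)/t$ changes by at most $1$, and the decision in Step~4 is $(1/2,\delta/2)$-indistinguishable.

Suppose that Step~5 can be reached on one of the databases. By (P3), both graphs have at least $0.26t^2-t$ edges, so both chosen vertices have degree at least $0.52t-2$. Their neighborhoods share at least $0.04t-4\ge2$ vertices, and one of these is not $j_0$. By (P2), the two inputs to $\Resample$ are at distance at most $6\zeta\le1/(2L^2\sqrt{N_1})$. By Claim~\ref{claim:mask}, Step~5 is $(1/2,\delta/2)$-indistinguishable, as needed.
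\end{proof}

\begin{theorem}[Utility of $\Main$]\label{thm:utility}
There is $c_2>0$ for which the following holds. Let $\theta^*$ be a $(w,\kappa)$-conditioned mixture from a tame family of dimension $D$. Suppose that $\Ac$, given $s$ samples from $\theta^*$, outputs with probability at least $0.9$ a mixture that is $c_2/(\kappa\ell)^2$-close to $\theta^*$. Then, given independent samples from $\theta^*$, algorithm $\Main$ outputs with probability at least $1-\beta$ a mixture that is $\alpha$-close to $\theta^*$. It uses
\[
O\Big(\frac s\eps\log\frac2{\beta\delta}\Big)+\tilde O\Big(\kappa^7\Big(\frac D{w\alpha^2}+\frac D{w\alpha\eps}\Big)\Big)
\]
samples.
\end{theorem}

\begin{proof}
The sample bound follows from Definition~\ref{def:params}. We use the coordinates at $\theta^*$ and write $\omega=1-1/(2\kappa)$, so that $\omega^R\le e^{-L/2}$.

Call a block \emph{good} if $\Ac$ succeeds on it. By Hoeffding's inequality, at least $0.85t$ blocks are good, except with probability $e^{-t/200}\le\beta/8$. Both EM and $\Capped$ commute with reordering, so we may assume that the outputs on good blocks are ordered like $\theta^*$.

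Below we apply Proposition~\ref{prop:contract} and Claim~\ref{claim:correct} at most $4tR$ times. In each application the batch is independent of the anchors and iterates involved, and the failure probability is at most $e^{-L/2}$. We assume that none fails, which costs at most $\beta/2$ in probability.

\emph{The anchors are accurate.} On a good block, Lemma~\ref{lem:local} shows that $\Ac$ outputs $\theta^*+v$ with $\norm v_*\le\kappa\cdot Cc_2/(\kappa\ell)^2\le a_0/2$, if $c_2$ is small enough. By Proposition~\ref{prop:contract} and induction, the error after $q$ EM steps has $\norm\cdot_*$ at most
\[
\omega^qa_0/2+4\kappa^2\xi(N_0)\le a_0 .
\]
So the anchor is $\theta^*+v^0$ with $\norm{v^0}_*\le e^{-L/2}+\gamma/8\le\gamma/4$. In particular, its weights are at least $w/2$.

\emph{The runs merge.} For the analysis, define a reference run on the common batches by $\bar v^0=0$ and $\bar v^q=T_{X_q}(\bar v^{q-1})$. Proposition~\ref{prop:contract} gives $\norm{\bar v^q}_*\le4\kappa^2\xi(N)\le\alpha\gamma/8$ for all $q$. Let $\theta^*+v^q$ be the iterates of $\Capped$ for a good block. We claim that
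\begin{equation}\label{eq:merge}
\norm{v^q-\bar v^q}_*\le\omega^q\gamma/4+2\kappa^2e^{-L/2}.
\end{equation}
This holds for $q=0$. If it holds for $q-1$, then $\norm{v^{q-1}}_\infty\le\gamma\le a_0$, and Proposition~\ref{prop:contract} gives
\[
\norm{T_{X_q}(v^{q-1})-\bar v^q}_*\le\omega\norm{v^{q-1}-\bar v^{q-1}}_* .
\]
In particular $\norm{T_{X_q}(v^{q-1})}_\infty\le\gamma$. Claim~\ref{claim:correct} then gives $\lambda_q\le1+\tau$ and $\norm{v^q-T_{X_q}(v^{q-1})}_*\le\kappa e^{-L/2}$. Since $2\kappa^2\omega+\kappa=2\kappa^2$, we obtain \eqref{eq:merge} for $q$.

\emph{The test passes.} Every good block has $\lambda^j\le1+\tau$ and is therefore valid. By \eqref{eq:merge} with $q=R$ and Lemma~\ref{lem:local}, any two good blocks satisfy
\[
h(\hat\theta^j,\hat\theta^{j'})\le C\kappa^2e^{-L/2}\le1/N\le\zeta .
\]
So the good blocks form a clique, $e(\cH)\ge0.34t^2$, and Step~5 is reached.

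\emph{The output is accurate.} By (P3), the chosen vertex $j$ has a good neighbor $j'$. We have $\norm{\hat\theta^{j'}-\theta^*}_\infty\le\alpha\gamma$. By (P2) and Lemma~\ref{lem:local}, after reordering, $\norm{\hat\theta^j-\hat\theta^{j'}}_\infty\le C\zeta/\sqrt w\le\alpha/L$. Normalizing $\hat\theta^j$ moves it by at most $C\alpha/L$. By Claim~\ref{claim:resample}, resampling moves it by at most $C\alpha/L$ more, except with probability $ke^{-L}\le\beta/4$. All the norms involved agree up to constant factors by Lemma~\ref{lem:local}. So the output is $\theta^*+v$ with $\norm v_\infty\le C\alpha/L$, and it is $\alpha$-close to $\theta^*$.
\end{proof}

\begin{remark}[Run time of $\Main$]\label{rem:time}
The algorithm calls $\Ac$ exactly $t$ times. Each $\lambda_q$ is an eigenvalue. The distance $h$ is found by a minimum-cost matching, in which the cost of a pair is $Z(\vartheta)+Z(\vartheta')-2Z((\vartheta+\vartheta')/2)$. So the remaining work takes polynomial time whenever $Z$, $\Fit$, the inner products $\ip{\cdot,\cdot}_\vartheta$ and sampling do. For Gaussians all of these have closed forms.
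\end{remark}

\section{Mixture of Gaussians}

In this section the family consists either of all non-degenerate Gaussians on $\R^d$, with $D=\Theta(d^2)$, or of those with identity covariance, with $D=d+1$.

\subsection{Preliminaries}

We need the following weak form of robust Gaussian estimation.

\begin{fact}[\cite{DKK+16,DKK+17}]\label{fact:robust}
For each of the two families, and every sufficiently small $\eta>0$, there is a polynomial-time algorithm with the following guarantee. Draw $m\ge D\cdot\mathrm{poly}(1/\eta,\log(D/\beta))$ samples from a member of the family, and let an adversary who sees them delete or insert at most $\eta m$ points. With probability at least $1-\beta$, the algorithm outputs a member at total variation distance $O(\sqrt\eta)$ from the original.
\end{fact}

\begin{fact}[Carbery--Wright \cite{CW01}]\label{fact:cw}
For a nonzero polynomial $f$ of degree at most two in a Gaussian vector of any dimension, $\Pr[|f|\le a\norm f_{L^2}]\le C\sqrt a$ for all $a>0$.
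\end{fact}

\subsection{Mixtures That Can Be Clustered}

The following definition relaxes the labeling algorithms of \cite{CKMST21}, which may not make any error.

\begin{definition}[Approximate labeling algorithm]
Draw $s$ samples from a mixture, and let $S_i\subseteq[s]$ index those that came from component $i$. An \emph{$(s,\eta)$-labeling algorithm} for the mixture receives the unlabeled samples. With probability at least $0.95$ it outputs a partition $\hat S_1,\dots,\hat S_k$ of $[s]$ such that, after reordering, $|\hat S_i\triangle S_i|\le\eta|S_i|$ for all $i$.
\end{definition}

\begin{theorem}\label{thm:cluster}
There are a universal $c_3>0$ and a threshold $s_0=(D/w)\cdot\mathrm{polylog}(D/w)$ for which the following holds. For every algorithm $\Ac$ and every $s\ge s_0$ there is an $(\eps,\delta)$-DP algorithm that uses
\[
O\Big(\frac s\eps\log\frac2{\beta\delta}\Big)+\tilde O\Big(\frac D{w\alpha^2}+\frac D{w\alpha\eps}\Big)
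\]
samples, $O(\log\frac2{\beta\delta})$ calls to $\Ac$, and polynomial additional time. If the samples come from a Gaussian mixture $\theta^*$ with weights at least $w$, for which $\Ac$ is an $(s,c_3/\ell^4)$-labeling algorithm, then the output is $\alpha$-close to $\theta^*$ with probability at least $1-\beta$.
\end{theorem}

Theorem~\ref{thm:intro1} follows by calling $\Ac$ on $\max\{s,s_0\}$ points, because the contribution of $s_0$ is absorbed in the second term.

\begin{proof}
Let $\eta=c_3/\ell^4$. We first show that $\theta^*$ is $(w,2)$-conditioned. Given the $s$ points, their true labels are independent, with laws $r(x)$. Draw a second labeling $S_1',\dots,S_k'$ independently from the same conditional law. By Jensen's inequality, the output of $\Ac$ is correct for both labelings, each in its own order, with probability at least $0.95^2$.

Let $b_{ij}=\E[r_ir_j]$ under the mixture. Then $|S_i\cap S_j'|$ is binomial with mean $sb_{ij}\le s\min\{w_i,w_j\}$. Since $s\ge s_0$, Bernstein's inequality shows that with probability at least $0.99$, for all $i,j$,
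\[
|S_i|,|S_i'|\in(1\pm\eta)sw_i\qquad\text{and}\qquad|S_i\cap S_j'|\le sb_{ij}+\eta s\,\frac{w_i+w_j}2 .
\]
Consider an outcome in which all these events occur. For every $i$ there is a $j$ such that $S_i$ and $S_j'$ are matched to the same part of the output. Then $|S_i\triangle S_j'|\le\eta(|S_i|+|S_j'|)$, so $|S_i\cap S_j'|\ge(1-\eta)^2s(w_i+w_j)/2$. It follows that $b_{ij}\ge(1-3\eta)\sqrt{w_iw_j}$. On the other hand, $b_{ij}^2\le b_{ii}b_{jj}\le b_{ii}w_j$. Therefore
\[
\E_i[1-r_i]=1-b_{ii}/w_i\le6\eta .
\]
For small $c_3$, Proposition~\ref{prop:overlap} gives $\norm M_{\infty\to\infty}\le1/2$, so we may take $\kappa=2$.

Next we turn $\Ac$ into an estimator. Apply Fact~\ref{fact:robust}, with failure probability $0.01/k$, to each part $\hat S_i$, and give the result weight $|\hat S_i|/s$. Given the true labels, the points of $S_i$ are independent samples from component $i$. So with probability at least $0.93$ the resulting mixture is $C\sqrt\eta$-close to $\theta^*$. For small $c_3$ we have $C\sqrt\eta\le c_2/(2\ell)^2$. Theorems~\ref{thm:privacy} and~\ref{thm:utility} and Remark~\ref{rem:time} complete the proof.
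\end{proof}

\subsection{Overlapping Mixtures}

To bound $\kappa$ when the components overlap heavily, we show that they cannot cancel each other to first order. Dimension-free statements of this kind appear in work on robust learning of mixtures, such as \cite{LM22}. We give a short direct proof, which restricts the polynomials to a random ellipse.

\begin{lemma}\label{lem:indep}
For every $k$ and $\Delta>0$ there is $\chi>0$ such that the following holds in every dimension. If $p_1,\dots,p_k$ are Gaussian densities at pairwise total variation distance at least $\Delta$, and $f_1,\dots,f_k$ are polynomials of degree at most two, then
\[
\int\Big|\sum_if_ip_i\Big|\ge\chi\cdot\max_i\norm{f_i}_{L^2(p_i)} .
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of examples in which the maximum is $1$ and the integral tends to $0$. We may assume that the maximum is attained at $i=1$ and, by an affine change of variables, that $p_1$ is standard. Expectations and norms below are under $p_1$. The functions $u_i=\log(p_i/p_1)$ have degree at most two, and
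\[
\E e^{u_i}=1,\qquad\E f_i^2e^{u_i}\le1,\qquad\E\Big|\sum_if_ie^{u_i}\Big|\to0 .
\]
Pass to a subsequence in which $\norm{u_i}$ is bounded for $i$ in a set $I\ni1$ and tends to infinity for $i\notin I$.

For $i\notin I$, Fact~\ref{fact:cw} gives $|u_i|\to\infty$ in probability, and Markov's inequality forces $u_i\to-\infty$. Hence $|f_i|e^{u_i}=(f_i^2e^{u_i})^{1/2}e^{u_i/2}\to0$ in probability. So $\sum_{i\in I}f_ie^{u_i}\to0$ in probability.

For $i\in I$, both $f_i^2e^{u_i}$ and $u_i$ are bounded in probability. So is $f_i$, and Fact~\ref{fact:cw} shows that $\norm{f_i}$ is bounded. For $i\ne1$, the variance of $u_i$ is bounded away from zero. Indeed, Lemma~\ref{lem:local} applied to $u_i-\E u_i$ shows that a small variance would put $p_i$ within distance less than $\Delta$ of $p_1$.

Let $x,y$ be independent standard Gaussian vectors. For $i\in I$ define
\[
U_i(\varphi)=u_i(x\cos\varphi+y\sin\varphi),\qquad V_i(\varphi)=f_i(x\cos\varphi+y\sin\varphi).
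\]
These are random trigonometric polynomials of degree at most two. The argument is a standard Gaussian for each $\varphi$, so by Parseval's identity their coefficients have bounded second moments. The number of coefficients does not depend on the dimension, so we may pass to a joint limit in distribution.

In the limit, $\sum_{i\in I}V_ie^{U_i}$ vanishes almost surely at each rational $\varphi$, and hence identically. Apply Fact~\ref{fact:cw} along the sequence to $V_1(0)=f_1(x)$ and to $U_i(0)-U_i(\pi/2)=u_i(x)-u_i(y)$. It shows that in the limit, almost surely, $V_1\ne0$ and $U_i$ is non-constant for $i\ne1$. Also $U_1=0$. Fix such an outcome.

Write $U_i,V_i$ as Laurent polynomials in $z=e^{\mathrm i\varphi}$. The identity $\sum_iV_ie^{U_i}=0$ extends analytically to all $z\ne0$. Merge terms whose exponents differ by a constant, and drop those whose coefficient is zero. The first term survives. The difference of any two remaining exponents is non-constant and real on the unit circle, so it contains a positive power of $z$. As $z\to\infty$ along a generic ray, the real part of each such difference tends to $\pm\infty$ at least linearly in $|z|$. The coefficients grow or decay only polynomially. Thus one nonzero term dominates all the others, a contradiction.
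\end{proof}

\begin{theorem}\label{thm:overlap}
For every $k$, $w$ and $\Delta>0$ there is $\alpha_0>0$ such that the following holds in every dimension. For every algorithm $\Ac$ on $s$ points there is an $(\eps,\delta)$-DP algorithm that uses
\[
O\Big(\frac s\eps\log\frac2{\beta\delta}\Big)+\tilde O_{k,w,\Delta}\Big(\frac D{\alpha^2}+\frac D{\alpha\eps}\Big)
\]
samples, $O(\log\frac2{\beta\delta})$ calls to $\Ac$, and polynomial additional time. Let $\theta^*$ be a mixture of $k$ Gaussians with weights at least $w$ and pairwise total variation distances at least $\Delta$. If on samples from $\theta^*$ the output of $\Ac$ is $\alpha_0$-close to $\theta^*$ with probability at least $0.9$, then the private output is $\alpha$-close to $\theta^*$ with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
Write $\bar u=\sum_jr_ju_j$, and let $\E$ be the expectation under the mixture. Definition~\ref{def:kappa} gives
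\[
\sum_iw_i\ip{(Mu)_i,u_i'}_i=\E\Big[\sum_ir_iu_iu_i'-\bar u\,\bar u'\Big].
\]
So $M$ is self-adjoint and positive semidefinite with respect to $\norm\cdot_2$, with quadratic form $\norm u_2^2-\E\bar u^2$. Lemma~\ref{lem:indep} with $f_i=w_iu_i$ gives
\[
(\E\bar u^2)^{1/2}\ge\E|\bar u|\ge\chi w\norm u_\infty\ge\chi w\norm u_2 .
\]
Since $\norm u_2\le\norm u_\infty\le w^{-1/2}\norm u_2$, we obtain $\norm{M^q}_{\infty\to\infty}\le w^{-1/2}(1-\chi^2w^2)^q$. Thus $\theta^*$ is $(w,\kappa)$-conditioned for $\kappa=\chi^{-2}w^{-5/2}$. Apply Theorems~\ref{thm:privacy} and~\ref{thm:utility} with $\alpha_0=c_2/(\kappa\ell)^2$.
\end{proof}

\subsection{Remarks}

The additive term of Theorem~\ref{thm:cluster} is optimal up to logarithms. Privately learning one Gaussian to small error $\alpha$ requires $\tilde\Omega(D/\alpha^2+D/(\alpha\eps))$ samples when $\delta$ is a sufficiently small inverse polynomial; see \cite{KLSU19} for the mean and \cite{KMS22} for the covariance. Given $O(wn)$ samples from an unknown Gaussian, one can simulate $n$ labeled samples from a mixture in which it has weight $w$ and the other components are known. Each original point is used at most once, so privacy is preserved. Hence $n=\tilde\Omega(D/(w\alpha^2)+D/(w\alpha\eps))$, even with labels and unbounded time.

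The factor $\log(1/\delta)/\eps$ in the first term is what sample-and-aggregate pays to release a single bit. Lower bounds for general black boxes appear in \cite{SS25}, but we do not prove that this factor is necessary for mixtures. Also, the constant $\chi$ in Lemma~\ref{lem:indep} comes from a compactness argument and is not explicit.

\subsection{Comparison to Earlier Reductions}\label{sec:comparison}

Let $U=d^2/(w\alpha^2)+d^2/(w\alpha\eps)$ be the cost of the labeled problem.

\subsubsection{Separation Assumption}

The reduction of \cite{CKMST21} assigns fresh points to their nearest private center. It therefore needs separated means, whichever non-private algorithm is used. Theorem~\ref{thm:cluster} inherits exactly the separation that the non-private algorithm needs, including separation by covariance alone. Theorem~\ref{thm:overlap} needs only distinct components, as in \cite{AAL23}, although our dependence on $\Delta$ is not explicit.

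\subsubsection{Sample Complexity}

Where \cite{CKMST21} multiply $s$ by $\tilde O(k\sqrt d/\eps)$, we multiply it by $O(\log(1/\delta)/\eps)$. The reduction of \cite{AAL23} uses about $1/\eps$ blocks, but calls the non-private learner at accuracy about $\alpha\eps/\sqrt{kd^3}$. Accuracy $a$ costs order $d^2/(wa^2)$ samples even with labels. So, up to logarithms, that reduction uses at least $kd^5/(w\alpha^2\eps^3)$ samples with any learner. We call the learner at an accuracy that is independent of $d$, $\alpha$ and $\eps$.

For a concrete case, take the running example of \cite{CKMST21}. This is the algorithm of \cite{AM05}, which labels $s=\tilde O(kd/w)$ or more samples when the means are $\tilde\Omega(1/\sqrt w)$ standard deviations apart. The resulting sample bounds, without logarithmic factors, are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & Samples & Bounded parameters\\
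\hline
\cite{KSSU19} & $U+k^9d^{3/2}/(w\eps)$ & required\\
\cite{CKMST21} & $U+k^2d^{3/2}/(w\eps)+k^2/(\alpha\eps)$ & required\\
\cite{AAL23} & at least $kd^5/(w\alpha^2\eps^3)$ & not required\\
Theorem~\ref{thm:cluster} & $U+kd/(w\eps)$ & not required\\
\hline
\end{tabular}
\end{center}
The last bound is $\tilde O(U)$, and hence optimal, whenever $k\le d/\alpha$. For identity covariances, Theorem~\ref{thm:cluster} gives a bound that is linear in $d$.

\section{Conclusion}

A mixture that can be clustered without privacy can be learned privately with a dimension-free overhead, plus the cost of the labeled problem. The result is asymptotic: its logarithmic factors are large, and we have not evaluated the algorithm empirically. The utility proof also assumes that the data comes exactly from a mixture. It would be interesting to make the runs merge in the presence of outliers, or for density estimation when the components are not identifiable.

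\appendix
\section{Missing Proofs}

\subsection{Proving Lemma~\ref{lem:local}}\label{app:local}

Tameness gives $\norm f_{L^q}\le Cq\norm f$ for $f\in\cV$, and $\E_\vartheta e^{4|v|}\le2$ when $\norm v\le1/(4K)$. For such $v$, the inequality $|e^v-1|\le|v|e^{|v|}$ and H\"older's inequality give $\norm{e^v-1}\le C\norm v$. Hence
\begin{equation}\label{eq:tilt}
\big|\E_\vartheta[(e^v-1)fg]\big|\le C\norm v\,\norm f\,\norm g\qquad\text{for all }f,g\in\cV .
\end{equation}
This proves Item~1 and the upper bounds of Item~2. By the Paley--Zygmund inequality, $|v(x)|\ge\norm v/2$ with probability at least $c$, which proves the lower bounds.

For Item~3, let $\Psi(v)$ be the orthogonal projection of $e^v-1$ onto $\cV$ in $L^2(P_\vartheta)$. The equation $\Psi(v)=m$ says that $\int fe^{\vartheta+v}d\nu=Z(\vartheta)\ip{1+m,f}_\vartheta$ for all $f\in\cV$. We have $\Psi(0)=0$, and \eqref{eq:tilt} gives $\norm{\Psi'(v)-I}\le C\norm v$. So for $\norm m\le c_0$, the map $v\mapsto v-\Psi(v)+m$ is a contraction of the ball of radius $2\norm m$. Let $\Phi_\vartheta(m)$ be its fixed point. The inverse function theorem gives smoothness and the bound on $\Phi_\vartheta'$. \qed

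\subsection{Proving Propositions~\ref{prop:overlap} and~\ref{prop:contract}}\label{app:em}

We use the coordinates at $\theta^*$, whose weights are at least $w$, and write $\E$ for the expectation under the mixture. Note that $\E[r_iF]=w_i\E_iF$ for every function $F$. A function of unit norm under one component may be huge on the samples of another. The next lemma shows that the soft labels compensate for this.

\begin{lemma}\label{lem:envelope}
There is a constant $C_2$ for which the following holds. Given at most three tuples $u^1,u^2,u^3\in\cV^k$ with $\norm{u^a}_\infty\le1$, define the functions
\[
g_j=\frac1{C_2}\Big(\frac{\norm{\phi_j}_j}{\sqrt D}+\sum_a|u^a_j|\Big),\qquad G=\sum_jr_je^{g_j},\qquad\Lambda=\ell+\log G .
\]
Let $0\le b\le1/(32\ell)$ and $W_i=(e^{g_i}G)^b-1$. Then:
\begin{enumerate}
\item $\E G\le2$. Under $P_i$, the $L^8$ norms of $g_i$, $\Lambda$ and $W_i$ are at most $C$, $C\ell$ and $Cb\ell$, respectively.
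\item If $z\in\cV^k$ satisfies $|z_j|\le bg_j$ pointwise for all $j$, then $\rho=r^{\theta^*+z}$ satisfies, pointwise,
\[
\rho_i\le r_i(1+W_i),\qquad\rho_i\le G^2e^{-g_i/2},\qquad\sum_j\rho_jg_j^2\le C\Lambda^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By tameness and \eqref{eq:phi}, each summand of $C_2g_j$ is sub-exponential under $P_j$ with a constant parameter. So we can choose $C_2$ such that $\E_je^{g_j}\le2$. Then $\E G=\sum_jw_j\E_je^{g_j}\le2$ and $\E_iG\le2/w$. As $G\ge1$, Markov's inequality bounds the $L^{16}(P_i)$ norm of $\Lambda$ by $C\ell$, and that of $g_i$ by $C$. By Cauchy--Schwarz and Jensen, the $L^{16}(P_i)$ norm of $(e^{g_i}G)^b$ is at most $(4/w)^b\le C$. Since $W_i\le b(g_i+\log G)(e^{g_i}G)^b$, Item~1 follows.

For Item~2, two applications of Jensen's inequality give $\sum_jr_je^{z_j}\ge\exp(-b\sum_jr_jg_j)\ge G^{-b}$. Thus $\rho_i\le r_i(e^{g_i}G)^b$, which is the first bound. The second follows from $r_i\le Ge^{-g_i}$. It implies that $g_j\le4\log G+2\log(1/\rho_j)$. Every distribution $\rho$ on $[k]$ has $\sum_j\rho_j\log^2(1/\rho_j)\le C\log^2(ek)$, and the third bound follows.
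\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
Let $\norm u_\infty\le1$, and apply Lemma~\ref{lem:envelope} to $u$ with $z=0$. By Cauchy--Schwarz,
\[
\Big|u_i-\sum_jr_ju_j\Big|\le\sqrt{1-r_i}\,\Big(\sum_jr_j(u_i-u_j)^2\Big)^{1/2}\le C\sqrt{1-r_i}\,(g_i+\Lambda).
\]
H\"older's inequality with exponents $2,4,4$ now gives $|\ip{(Mu)_i,f}_i|\le C\sqrt\eta\,\ell\,\norm f_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
Write $\rho(z)=r^{\theta^*+z}$ and $\xi=\xi(N)$, and define
\[
F_i(z)=\frac1{Nw_i}\sum_{x\in X}\rho_i(z)(x)\,\phi_i(x)-1 .
\]
By Lemma~\ref{lem:local}, $T_X(z)=\Phi(F(z))$ whenever $\norm{F(z)}_\infty\le c_0$. We first show that with probability at least $1-ke^{-L}$,
\begin{equation}\label{eq:linear}
\norm{F(v)-F(v')-M(v-v')}_\infty\le(C\ell^2a_0+\xi)\,\norm{v-v'}_\infty .
\end{equation}
Assume that $v\ne v'$, and let $u=(v-v')/\norm{v-v'}_\infty$. Apply Lemma~\ref{lem:envelope} to $u$, $v/a_0$ and $v'/a_0$, with $b=C_2a_0$. This is allowed when $c_1$ is small, and Item~2 then holds for every $z$ in the convex hull of $0,v,v'$. Let a bar denote the average over $j$ with weights $\rho_j(z)$. Then
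\[
\partial_u\rho_i=\rho_i(u_i-\bar u),\qquad
\partial_u\partial_{u'}\rho_i=\rho_i\big[(u_i-\bar u)(u_i'-\bar u')-\overline{uu'}+\bar u\,\bar u'\big].
\]
If $a_0u'$ lies in the same convex hull, the lemma gives
\begin{equation}\label{eq:derivs}
|\partial_u\rho_i|\le C\rho_i(g_i+\Lambda),\qquad|\partial_u\partial_{u'}\rho_i|\le Cr_i(1+W_i)(g_i^2+\Lambda^2).
\end{equation}
The vector $(F_i(v)-F_i(v'))/\norm{v-v'}_\infty$ is the average of $N$ independent copies of
\[
Y=\frac{\phi_i(x)}{w_i}\int_0^1\partial_u\rho_i\big(v'+a(v-v')\big)(x)\,da .
\]

\emph{The mean of $Y$.} If we evaluate $\partial_u\rho_i$ at $0$ instead, the mean becomes $(Mu)_i$. So the second bound in \eqref{eq:derivs} and H\"older's inequality give, for every $f\in\cV$,
\[
|\ip{\E Y-(Mu)_i,f}_i|\le Ca_0\,\E_i\big[|f|(1+W_i)(g_i^2+\Lambda^2)\big]\le C\ell^2a_0\norm f_i .
\]

\emph{The fluctuations of $Y$.} The first bound in \eqref{eq:derivs} gives
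\[
\norm Y_i\le\frac{C\sqrt D}{w_i}\,\sup_z\rho_i(z)\,g_i(g_i+\Lambda)\le\frac{C\sqrt D\,\Lambda^2}w ,
\]
where $z$ ranges over the segment from $v'$ to $v$. Since $\E G\le2$ and $\ell\le L$, we get $(\E\norm Y_i^L)^{1/L}\le C\sqrt DL^2/w$. Using $\rho_i^2\le\rho_i\le r_i(1+W_i)$, we also get
\[
\E\norm Y_i^2\le\frac{CD}{w_i}\,\E_i\big[(1+W_i)g_i^2(g_i+\Lambda)^2\big]\le\frac{CD\ell^2}w .
\]
The assumption $\xi\le a_0$ implies $wN\ge1$. So for large $C_1$, Fact~\ref{fact:ros} shows that the average is within $\xi$ of $\E Y$, except with probability $e^{-L}$. A union bound over $i$ proves \eqref{eq:linear}.

The vector $r_i(x)\phi_i(x)/w_i$ has mean $1$ and obeys the same moment bounds. Hence $\norm{F(0)}_\infty\le\xi$, except with probability $ke^{-L}$. Assume that this holds, and that \eqref{eq:linear} holds for all three pairs from $\{0,v,v'\}$. Proposition~\ref{prop:overlap} with $\eta=1$ gives $\norm M_{\infty\to\infty}\le C\ell$. Therefore, for $z,z'\in\{0,v,v'\}$,
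\[
\norm{F(z)-F(z')}_\infty\le C\ell\norm{z-z'}_\infty,\qquad\norm{F(z)}_\infty\le C\ell a_0\le c_0 .
\]
So $T_X$ is defined at all three points, and $\Phi'$ is within $C\ell a_0$ of the identity between their images under $F$. Together with \eqref{eq:linear}, this yields
\[
\norm{T_X(z)-T_X(z')-M(z-z')}_\infty\le C\ell^2a_0\norm{z-z'}_\infty\le\frac{\norm{z-z'}_\infty}{2\kappa}
\]
for small $c_1$. By \eqref{eq:star},
\[
\norm{T_X(z)-T_X(z')}_*\le\norm{z-z'}_*-\tfrac12\norm{z-z'}_\infty\le\Big(1-\frac1{2\kappa}\Big)\norm{z-z'}_* .
\]
The pair $(v,v')$ gives the first assertion. The pair $(v,0)$ gives the second, since $\norm{T_X(0)}_*\le2\kappa\xi$.
\end{proof}

\subsection{Proving Claim~\ref{claim:correct}}\label{app:capped}

A superscript $0$ marks the coordinates at the anchor, and unmarked symbols refer to $\theta^*$. By Lemma~\ref{lem:local}, corresponding weights and norms agree up to factors $1\pm C\gamma$. The same holds for the norms of $\phi_i^0(x)$ and $\phi_i(x)$, which are the dual norms of evaluation at $x$. Apply Lemma~\ref{lem:envelope} to $v^0/\gamma$ and $v/\gamma$, with $b=C_2\gamma$. Its second item then covers both $r^0=r^{\theta^*+v^0}$ and $\rho=r^{\theta^*+v}$.

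For every $f\in\cV$,
\[
\E[r_i^0f^2]\le w_i\,\E_i[(1+W_i)f^2]\le(1+C\gamma\ell)\,w_i\norm f_i^2 .
\]
So the expectation of the form $Q_q$ has norm at most $1+C\gamma\ell\le1+\tau/4$ in the coordinates at the anchor. Discarding points only decreases it. The form is an average of $N$ independent positive semidefinite forms of norm at most $B$, in dimension $kD$, and $\tau^2N/B\ge L^9$. By Fact~\ref{fact:chernoff}, the first assertion fails with probability at most $e^{-L}$.

By Markov's inequality, $G(x)\le e^L$ for all $x\in X_q$, except with probability $2Ne^{-L}$. The two failure probabilities sum to at most $e^{-L/2}$. Fix a point $x$ with $G(x)\le e^L$, so that $\Lambda\le2L$. The quantity tested in Step~1 is at most
\[
\frac{CD}w\sum_ir_i^0g_i^2\le\frac{CDL^2}w\le B ,
\]
so $x$ is not discarded.

In Step~3(a) we have $z=v-v^0$, so $|z_i|\le C_2\gamma g_i$. If index $i$ is clipped at $x$, then $g_i\ge\tau/(C_2\gamma)\ge12L$. Each of $r_i^0$, $\rho_i$ and $\tilde r_i$ is at most $2e^{2L-g_i/2}$, so for a clipped index
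\[
(\rho_i+\tilde r_i)(1+g_i)\le e^{-L}.
\]
On the unclipped indices, $\tilde r$ and $\rho$ are proportional, and each has total mass at least $1-ke^{-L}$. So there $|\tilde r_i-\rho_i|\le2ke^{-L}\rho_i$. Since $\sum_i\rho_ig_i\le CL$, we conclude that
\[
\sum_i|\tilde r_i-\rho_i|\,g_i\le CkLe^{-L}.
\]

Let $m$ be the vector that Step~3(b) would produce with $\rho$ in place of $\tilde r$. By the last display, each component of $\tilde m-m$ has norm at most $CkL\sqrt D\,e^{-L}/w$. Now suppose that $T=T_{X_q}(v)$ is defined and $\norm T_\infty\le\gamma$. By the definition of the EM step, $m_i$ is the projection of $e^{T_i-v_i^0}-1$ onto $\cV$ in $L^2(P_{\theta_i^0})$. By Lemma~\ref{lem:local}, its norm is at most $C\gamma\le\tau/2$. Hence Step~3(c) does not change $\tilde m$, and
\[
\theta^q=\theta^0+\Phi^0(\tilde m),\qquad\theta^*+T=\theta^0+\Phi^0(m),
\]
where the second equality uses the uniqueness of $\Fit$. Since $\Phi^0$ is $2$-Lipschitz,
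\[
\norm{\theta^q-\theta^*-T}_\infty\le CkL\sqrt D\,e^{-L}/w\le e^{-L/2}.
\]
This proves the second assertion. \qed

\end{document}
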